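# Restoring identifiability by common backdoor in summary causal graphs of time series

Claude

*Autonomous unpublished manuscript*

## Abstract

In a summary causal graph, an effect that has no common backdoor set can acquire one when more variables are intervened on. We ask how few additional interventions suffice. Without *consistency throughout time*, we prove that this number equals the size of a largest packing of backdoor paths, colliders included, and that one minimum cut gives a cheapest solution. Assuming *consistency throughout time* saves at most one intervention, always on the previous value of the outcome, whatever the maximal lag. The proof gives a complete identifiability criterion under that assumption and corrects the existing criterion for multiple interventions. In contrast, the least number of interventions to withdraw is NP-hard to approximate within any constant factor.

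## 1 Introduction

Consider the temperatures of a kitchen $K$, a living room $L$, a bathroom $B$ and an office $O$, recorded at regular times. Their summary causal graph (SCG) has the edges $K\rightleftarrows L\rightleftarrows B$ and $L\to O$. Every series has a self-loop, and the outside temperature acts on $K$, $L$ and $B$. Yvernes et al. (2025a) end their study of common backdoor sets with an observation on this graph. The effect on $O_t$ of setting $K_{t-1}$ and $L_{t-1}$ has no such set, but it has one if $L_t$ is set too.

Someone who plans to act on a system may accept a few more actions if the plan can then be evaluated from observational data by one adjustment. This raises the question studied here: *which interventions should be added to make an effect identifiable by common backdoor, and how few suffice?* Cutting the offending backdoor paths is not enough, since each new intervention has backdoor paths of its own.

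We answer with a min–max theorem (Theorem 1) and an algorithm (Theorem 2). The added variables also yield bounds on the original effect. The opposite operation, withdrawing interventions, is intractable (Theorem 3). Finally, we determine exactly what consistency throughout time changes (Theorem 4).

Section 2 reviews earlier work and Section 3 states the problem. Sections 4 and 5 solve it without and with consistency throughout time, and Section 6 concludes. The proofs are in the Supplementary Material.

## 2 State of the art

For a known causal graph, Shpitser et al. (2010) gave a complete criterion for adjustment. Perković et al. (2018) extended it to equivalence classes and described when no adjustment set exists. For fixed treatments, cheapest adjustment sets can be found by minimum cuts (van der Zander et al., 2019). Our cut chooses the treatments themselves, using the standard encoding of closed sets by arcs of infinite capacity (Picard, 1976).

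For SCGs, Assaad et al. (2024) gave sufficient conditions for one intervention, under consistency throughout time and a known maximal lag. Yvernes et al. (2025a) characterized identifiability by common backdoor for multiple interventions and unbounded lags. Their cone of descendants and their Theorem 1 are our starting point. Yvernes et al. (2025b) treated common adjustment. Belciug et al. (2025) restated the conditions for one intervention through strongly connected components and studied efficient adjustment sets. All these works take the interventions as given.

Other responses to non-identifiability keep the query and collect more data. Akbari et al. (2022) choose experiments of least cost, an NP-hard problem, and Väänänen et al. (2026) choose new variables to measure. We keep the data and change the plan. To our knowledge, this problem has not been studied, even for a known graph.

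## 3 Context

We write Pa, Anc and Desc for parents, ancestors and descendants, and extend them to sets by union. Every vertex is its own ancestor and descendant. A walk may repeat vertices and a path may not; both may have length zero. A walk *avoids* a set if none of its vertices, endpoints included, belongs to it. A set $Z$ *blocks* a path if the path has a non-collider in $Z$ or a collider with no descendant in $Z$.

### 3.1 Causal graphs in time series

An SCG $\mathcal G^s=(\mathcal V^s,\mathcal E^s)$ is a finite directed graph on time series, possibly with cycles and self-loops. We assume causal sufficiency and fix a maximal lag $\gamma_{\max}\in\{1,2,\dots\}\cup\{\infty\}$. The setting of Yvernes et al. (2025a) is $\gamma_{\max}=\infty$.

**Definition 1 (Envelope and candidates).** The *envelope* $\mathcal H$ has the vertices $V_s$, for $V\in\mathcal V^s$ and $s\in\mathbb Z$. It has an edge $U_r\to V_s$ whenever $U\to V\in\mathcal E^s$, $0\le s-r\le\gamma_{\max}$ and $U_r\ne V_s$. The edge is *instantaneous* if $r=s$ and *lagged* otherwise.

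A *candidate* full-time causal graph (FTCG) is an acyclic spanning subgraph of $\mathcal H$ that contains a copy of every edge of $\mathcal G^s$. It is *consistent throughout time* if it is invariant under time shifts.

"With consistency" means that only consistent candidates are considered. Unless stated otherwise, parents, ancestors and descendants of temporal vertices are taken in $\mathcal H$. For a set $\mathcal K$ of series, we write $\mathcal K_s=\{V_s:V\in\mathcal K\}$.

### 3.2 Problem setup

Fix an outcome $Y_t$. Interventions outside $\mathrm{Anc}(Y_t)$ have no effect on it and can be discarded. A *plan* is therefore a finite set $J\subseteq\mathrm{Anc}(Y_t)\setminus\{Y_t\}$ of vertices to intervene on. Its *cone of descendants* is $\mathrm{Desc}(J)$. A *backdoor path* of $J$ runs from a vertex of $J$ to $Y_t$, starts with an edge pointing into that vertex, and contains no other vertex of $J$.

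**Definition 2 (Identifiability by common backdoor; Yvernes et al., 2025a).** A set $Z$ disjoint from $J\cup\{Y_t\}$ is a *common backdoor set* if, in every candidate, it contains no descendant of $J$ and blocks every backdoor path of $J$.

Throughout, we call a plan *identifiable* when it has a common backdoor set. Its effect is then $\sum_{\mathbf z}P(y_t\mid \mathbf x,\mathbf z)P(\mathbf z)$, where $\mathbf x$ is the value given to $J$.

Let $I$ be a nonempty plan. A *repair* of $I$ is a set $S$, disjoint from $I$, such that $I\cup S$ is an identifiable plan. Each vertex has a cost $c(v)\in\{0,1,\dots\}\cup\{\infty\}$, with infinite cost for variables that cannot be controlled. The cost of a set is the sum of the costs of its elements.

**Problem 1.** Find a repair of least cost.

We denote this cost by $\rho_c(I)$ without consistency and by $\rho^{\rm cons}_c(I)$ with consistency. We set $\min\emptyset=\infty$ and omit $c$ for unit costs.

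## 4 Restoring identifiability

Consistency throughout time is not assumed in this section unless it is mentioned.

### 4.1 A min–max theorem based on the cone of descendants

**Definition 3 (Exposed vertices).** The *hull* of a plan $J$ is $\mathrm{Desc}(J)\cap\mathrm{Anc}(J)$. A vertex of the hull is *exposed* if it has a directed path to $Y_t$ that avoids $J$. We write $\mathrm{Exp}(J)$ for the set of exposed vertices.

For $\gamma_{\max}=\infty$, the next lemma restates Theorem 1 and Lemmas 3 and 4 of Yvernes et al. (2025a).

**Lemma 1.** *A plan $J$ is identifiable if and only if $\mathrm{Exp}(J)=\emptyset$.*

The more permissive notion of common adjustment, studied by Yvernes et al. (2025b), leads to the same repairs.

**Proposition 1.** *A plan is identifiable if and only if some set satisfies the adjustment criterion in every candidate.*

Only vertices between the interventions and the outcome are worth adding. They form the finite set
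$$M=\mathrm{Desc}(I)\cap\mathrm{Anc}(Y_t).$$

**Definition 4 (Shelter).** A *shelter* is a set $A\subseteq M\setminus I$ that contains $Y_t$ and contains every child in $M$ of each of its elements. Its *boundary* is
$$\partial A=(\mathrm{Pa}(A)\cap M)\setminus(A\cup I).$$

Boundaries of shelters will give repairs. Lower bounds will come from backdoor paths.

**Definition 5 (Packing).** Consider a backdoor path of $I$ in $\mathcal H$ that remains in $M$, and traverse it from $I$ to $Y_t$. Its *exits* are the vertices that it leaves along an outgoing edge. A *packing* is a multiset of such paths in which each vertex $v$ is an exit of at most $c(v)$ paths.

Where $\mathcal H$ has two opposite edges, a path specifies which one it uses. Every such path occurs in some candidate, and it may contain colliders.

**Theorem 1.** *The following three quantities are equal:*

1. *the least cost $\rho_c(I)$ of a repair;*
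2. *the least cost $c(\partial A)$ of the boundary of a shelter;*
3. *the supremum of the sizes of packings.*

*If all costs are finite, their common value is finite if and only if $Y_t\notin\mathrm{Anc}(I)$.*

For unit costs, the number of interventions to add is thus the largest number of backdoor paths in $M$ with pairwise disjoint sets of exits. Collider-free paths decide whether this number is zero, but counting it requires paths with colliders.

**Example 1.** Take $I=\{X_t,X'_t\}$ and the SCG with edges, for $i=1,\dots,k$,
$$X\to U^i\to X'\to Y,\qquad U^i\to D\to Y,\qquad X\to W^i\to D,\qquad W^i\to Y.$$
Every collider-free backdoor path in the cone passes through $D_t$, so one intervention cuts them all. However, the $k$ paths
$$X'_t\leftarrow U^i_t\to D_t\leftarrow W^i_t\to Y_t$$
form a packing. Hence $\rho(I)=k$, attained by $\{U^1_t,\dots,U^k_t\}$.

The proofs of Lemma 1 and Theorem 1 use only two properties of the candidates: each is an acyclic subgraph of $\mathcal H$, and each finite acyclic subgraph of $\mathcal H$ lies in one of them. Both results therefore also hold for a known acyclic graph, or when each edge has its own set of admissible lags.

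### 4.2 In practice

**Algorithm 1 (Cheapest repair).**

1. Compute $M$. Create two nodes $a(v),b(v)$ for each $v\in M$, and a sink $\omega$. The source is $a(Y_t)$.
2. For each edge $u\to v$ of $\mathcal H$ within $M$, add arcs $a(u)\to a(v)$ and $a(v)\to b(u)$ of infinite capacity.
3. For each $v\in I$, add an arc $a(v)\to\omega$ of infinite capacity.
4. For each $v\in M\setminus(I\cup\{Y_t\})$, add an arc $b(v)\to a(v)$ of capacity $c(v)$.
5. Compute a minimum cut. If it is infinite, report that no repair has finite cost. Otherwise return $\partial A$, where $A=\{v:a(v)\text{ is on the source side}\}$.

Let $m=|\mathcal V^s|+|\mathcal E^s|$. Let $t-\gamma$ be the earliest time in $I$, and let $\tau$ be the number of distinct times in $I$.

**Theorem 2.** *Algorithm 1 is correct, and its network has $O\big((\gamma+1)(\min(\gamma,\gamma_{\max})+1)m\big)$ arcs.*

*Suppose that $\gamma_{\max}=\infty$ and that $c(V_s)$ depends only on $V$ for $s<t-1$. Then the network can be replaced by one with $O(\tau m)$ arcs, however large $\gamma$ is. The repair is returned as a list of time intervals for each series.*

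With polynomially bounded integer capacities, a minimum cut in a network with $N$ arcs can be found in randomized time $N^{1+o(1)}$ (Chen et al., 2022). In the second case of Theorem 2, a cheapest repair thus takes time $(\tau m)^{1+o(1)}$ when $\gamma$ and the finite costs are polynomially bounded.

A repair is informative even if it is never carried out, because it gives worst-case bounds on the original effect, in the style of Manski (1990).

**Proposition 2.** *Suppose that the variables are finite-valued, have a positive distribution, and are generated from some initial time by structural equations with independent noises. Let $S\subseteq M$ be a repair, with or without consistency, and let $Z$ consist of the variables outside $\mathrm{Desc}(I)$ up to time $t$. Then, for every value $\mathbf x$ of $I$,*
$$\sum_{\mathbf z}P(\mathbf z)\min_{\mathbf s}P(y_t\mid\mathbf x,\mathbf s,\mathbf z)\ \le\ P(y_t\mid \mathrm{do}(\mathbf x))\ \le\ \sum_{\mathbf z}P(\mathbf z)\max_{\mathbf s}P(y_t\mid\mathbf x,\mathbf s,\mathbf z).$$

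### 4.3 Withdrawing interventions

One can also reach an identifiable plan by withdrawing interventions, or by combining additions and withdrawals.

**Theorem 3.** *It is NP-hard to approximate either of the following within any constant factor:*
$$\min\{|I\setminus J|:J\subseteq I\text{ identifiable}\},\qquad \min\{|I\,\triangle\,J|:J\text{ identifiable}\}.$$
*This holds for acyclic SCGs with all of $I$ at time $t$, for every $\gamma_{\max}$, with or without consistency.*

## 5 With consistency throughout time

### 5.1 Identifiability

Consistency ties together the instantaneous edges of all time slices, so a path of $\mathcal H$ may occur in no candidate. Nevertheless, it affects Lemma 1 at only one vertex.

**Definition 6 (Relay).** The series $Y$ is a *relay* if it has exactly one child in its strongly connected component of $\mathcal G^s$, and this child is not $Y$ itself.

In particular, a series with a self-loop is never a relay.

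**Theorem 4.** *For every $\gamma_{\max}$ and every plan $J$, the following statements are equivalent:*

1. *$J$ is identifiable with consistency.*
2. *Either $\mathrm{Exp}(J)=\emptyset$, or $Y$ is a relay and $\mathrm{Exp}(J)=\{Y_{t-1}\}$.*

**Corollary 1.** *If $Y$ is not a relay, the repairs are the same with and without consistency. If $Y$ is a relay, then:*

1. *$\rho_c^{\rm cons}(I)\le\rho_c(I)\le\rho_c^{\rm cons}(I)+c(Y_{t-1})$;*
2. *two runs of Algorithm 1 give a cheapest repair with consistency;*
3. *if $\gamma_{\max}=\infty$, one run suffices: set $c(Y_{t-1})=0$ and remove $Y_{t-1}$ from the output.*

**Example 2.** Take the cycle $X\to W\to Y\to X$ and $J=\{X_{t-1},W_{t-1}\}$. The only collider-free backdoor path in the cone is
$$X_{t-1}\leftarrow Y_{t-1}\to X_t\to W_t\to Y_t.$$
A consistent candidate containing it would contain all three instantaneous edges in every slice, and would be cyclic. So $J$ is identifiable with consistency, as Theorem 4 states.

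This example satisfies condition 2(b)(ii) of Lemma 7 in Yvernes et al. (2025a), so the algorithm of their Theorem 3 rejects it. Their proof resolves conflicts between two opposite instantaneous edges, but does not consider longer cycles. When consistency means invariance under time shifts, as in their construction of candidates, Theorem 4 supplies the correction. Their Theorem 1 and their criterion for one intervention are unaffected.

### 5.2 Monovariate case

For one intervention, the dependence on the lag is explicit. Let $I=\{X_{t-\gamma}\}$. In $\mathcal G^s$, let $\mathcal K$ be the strongly connected component of $X$, and let $\mathcal S=\mathrm{Desc}(X)\cap\mathrm{Anc}(Y)$.

Call $\Lambda\subseteq\mathcal S\setminus\{X\}$ *admissible* if it contains $Y$ and every child in $\mathcal S$ of each of its elements. Put $\mathrm{Bd}(\Lambda)=(\mathrm{Pa}(\Lambda)\cap\mathcal S)\setminus\Lambda$. Minimizing over admissible sets, define
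$$\kappa=\min|\mathrm{Bd}(\Lambda)|,\qquad \kappa_0=\min|\mathrm{Bd}(\Lambda)\setminus\{X\}|.$$

**Theorem 5.** *Let $\gamma_{\max}=\infty$.*

1. *If $Y\notin\mathcal K$, then $\rho(I)=\rho^{\rm cons}(I)=\min\{|\mathcal K|-1,\ \gamma\kappa+\kappa_0\}$.*
2. *If $Y\in\mathcal K$ and $\gamma=0$, there is no repair.*
3. *If $Y\in\mathcal K$ and $\gamma\ge1$, then $\rho(I)=|\mathcal K|-1$. The value of $\rho^{\rm cons}(I)$ is the same, unless $\gamma=1$, $X\neq Y$ and $Y$ is a relay, in which case it is $|\mathcal K|-2$.*

One either sets the whole feedback component once, or holds a downstream cut fixed at every step. The cases with $\rho^{\rm cons}(I)=0$ are the known conditions for one intervention (Yvernes et al., 2025a; Belciug et al., 2025).

## 6 Conclusion

A cheapest set of interventions that restores identifiability by common backdoor can be found by minimum cuts. Without consistency, a packing of backdoor paths certifies its optimality, and consistency saves at most the intervention on $Y_{t-1}$. We leave open the case of hidden confounding, and whether the dependence of the network on $\gamma$ can be removed when $\gamma_{\max}$ is finite.

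Return to the house, with $\gamma_{\max}=\infty$ and $I=\{K_{t-\gamma},L_{t-\gamma}\}$ for some $\gamma\ge1$. The only exposed vertex is $B_{t-\gamma}$, and setting it is an optimal repair at every lag. If the bathroom cannot be controlled, one can set $L_{t-\gamma+1},\dots,L_t$ instead. No smaller repair then exists, because the $\gamma$ paths $L_{t-\gamma}\leftarrow B_{t-\gamma}\to L_s\to O_t$, for $t-\gamma<s\le t$, form a packing. Since $O$ has a self-loop, consistency changes neither answer.

# Supplementary Material

## A How to build a candidate FTCG

The *trace* of a set of edges of $\mathcal H$ is the subgraph of $\mathcal G^s$ obtained by keeping the instantaneous edges and forgetting their times. The first lemma follows the constructions of Yvernes et al. (2025a).

**Lemma 2.** *A finite set of edges of $\mathcal H$ lies in a candidate if and only if it is acyclic. It lies in a consistent candidate if and only if its trace is acyclic.*

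*Proof.* Candidates are acyclic, and a consistent one contains a copy of the trace in each time slice. This gives necessity. For sufficiency, add all edges of $\mathcal H$ of lag one and, in the second case, all time shifts of the given edges. A directed cycle can use only instantaneous edges, so none is created. ∎

Call a directed walk *normal* if it consists of a path of instantaneous edges, possibly of length zero, followed by lagged edges only.

**Lemma 3.** *If $v\in\mathrm{Desc}(u)$, there is a normal walk from $u$ to $v$.*

*Proof.* Take a directed walk from $u$ to $v$. Keep its sequence of series and reorder its lags so that the zeros come first. Delete any self-loop that receives lag zero. Every edge admits every lag between $1$ and $\gamma_{\max}$, so this is a walk of $\mathcal H$ with the same endpoints. Erase the cycles in its instantaneous part. ∎

By these two lemmas, with or without consistency, $\mathrm{Desc}(J)$ is the set of vertices that descend from $J$ in some candidate.

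A *witness* for $J$ is a pair $(\alpha,\beta)$ of directed walks with a common first vertex in $\mathrm{Desc}(J)$, called its *root*, such that $\alpha$ ends in $J$, while $\beta$ ends at $Y_t$ and avoids $J$. The roots of witnesses are exactly the exposed vertices.

A collider-free backdoor path in the cone is a witness. Conversely, every witness contains such a path. To obtain it, shorten both walks to paths, stop $\alpha$ at its first vertex in $J$, and join the two at the last vertex of $\alpha$ that lies on $\beta$.

The next lemma is Theorem 1 of Yvernes et al. (2025a). We repeat the argument to cover finite $\gamma_{\max}$.

**Lemma 4.** *With or without consistency, a nonempty plan is identifiable if and only if no candidate contains a witness. In that case, the complement $Z$ of its cone is a common backdoor set.*

*Proof.* A common backdoor set is disjoint from the cone, so it cannot block a collider-free backdoor path in the cone.

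Conversely, suppose that no candidate contains a witness, and take a backdoor path in a candidate. Both its endpoints are in the cone, which is closed under taking children. If the path leaves the cone, its first vertex outside is a parent of the preceding vertex, hence a non-collider in $Z$. Otherwise the path has a collider, since it is not a witness, and this collider has no descendant in $Z$. In both cases $Z$ blocks the path. ∎

The empty plan is identifiable and has no exposed vertex.

## B Proofs of Section 4

### B.1 Proofs of Section 4.1

**Proof of Lemma 1.** If no vertex is exposed, there is no witness. If some vertex is exposed, $\mathcal H$ contains a collider-free backdoor path in the cone. This path is acyclic, so it lies in a candidate by Lemma 2. Lemma 4 gives both implications. ∎

**Proof of Proposition 1.** A path from $J$ to $Y_t$ is *proper* if only its first vertex is in $J$, and *causal* if it is directed towards $Y_t$. The adjustment criterion of Shpitser et al. (2010) has two conditions:

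- After removing the edges into $J$, the set contains no descendant of a vertex outside $J$ that lies on a proper causal path.
- The set blocks every proper non-causal path.

Let $J$ be nonempty and identifiable. The complement of the cone satisfies the first condition and blocks the backdoor paths. Any other proper non-causal path has its first collider in the cone, so it is blocked too.

If $J$ is not identifiable, take a collider-free backdoor path $\pi$ in the cone, with root $v$. On a directed path from $J$ to $v$, let $u\to w$ be the last edge that leaves a vertex of $J$. All vertices of $\pi$ except the first are reachable from $w$ while avoiding $J$. Take a finite directed tree rooted at $w$ that reaches them and avoids $J$.

This tree and the edge $u\to w$ lie in a candidate, where $w$ is on a proper causal path. By the first condition, a common adjustment set contains no vertex of $\pi$. It therefore fails to block $\pi$ in a candidate containing $\pi$. ∎

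**Lemma 5.** *The boundary of every shelter is a repair, and every repair contains the boundary of a shelter.*

*Proof.* Note that a directed walk between two vertices of $M$ remains in $M$.

Let $A$ be a shelter and $J=I\cup\partial A$. A directed walk in $M$ cannot leave $A$, so no vertex of $A$ is an ancestor of $J$. The hull of $J$ therefore lies in $M\setminus A$. A directed path from the hull to $Y_t$ must enter $A$, and it does so from a vertex of $I\cup\partial A$. Hence no vertex is exposed.

Conversely, let $S$ be a repair and $J=I\cup S$. Let $A$ be the set of vertices of $M$ with a directed path to $Y_t$ that avoids $J$. Then $Y_t\in A$ and $A\cap I=\emptyset$. A vertex $v\in A$ is in the cone and is not exposed, so it is not an ancestor of $J$. If $w\in M$ is a child of $v$, every directed path from $w$ to $Y_t$ thus avoids $J$, and $w\in A$. So $A$ is a shelter. A parent of $A$ in $M\setminus J$ belongs to $A$, which gives $\partial A\subseteq S$. ∎

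**Proof of Theorem 1.** The first two quantities are equal by Lemma 5.

Let $A$ be a shelter. A backdoor path in $M$ starts outside $A$ and ends inside it. The edge on which it first enters $A$ points into $A$, because $A$ contains its children in $M$. The tail of that edge is an exit. It is not in $I$, since a backdoor path has no exit in $I$, so it belongs to $\partial A$. Every packing therefore has size at most $c(\partial A)$.

For the reverse inequality, consider the network of Algorithm 1. Given a finite cut, let $A=\{v:a(v)\text{ is on the source side}\}$. The infinite arcs force $A$ to be a shelter, and they force the arc $b(v)\to a(v)$ into the cut for each $v\in\partial A$. Conversely, a shelter $A$ gives a cut of capacity $c(\partial A)$, with source side
$$\{a(v):v\in A\}\cup\{b(v):v\in\mathrm{Pa}(A)\cap M\}.$$
The minimum cut thus has capacity $\rho_c(I)$.

Suppose this capacity is finite. By the integral max-flow min-cut theorem, there are $\rho_c(I)$ simple source–sink paths that together respect the capacities. Stop each at its first node $a(x)$ with $x\in I$. Its $a$-nodes describe a path of $\mathcal H$ in $M$, from $Y_t$ to $x$, with two kinds of steps:

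- a step to a child, along an infinite arc;
- a step to a parent $u\notin I$, through the arc $b(u)\to a(u)$.

The last step is of the first kind, so the reversed path is a backdoor path. Its exits are exactly the vertices reached by steps of the second kind. The capacity constraints therefore say that the reversed paths form a packing.

If the minimum cut is infinite, some source–sink path uses only infinite arcs. The corresponding backdoor path can be repeated arbitrarily often in a packing.

Finally, if $Y_t\in\mathrm{Anc}(I)$, no shelter exists. Otherwise $M\setminus\mathrm{Anc}(I)$ is a shelter. ∎

### B.2 Proofs of Section 4.2

**Proof of Theorem 2.** Correctness follows from the preceding proof. The set $M$ lies in $\gamma+1$ time slices, and each edge of $\mathcal G^s$ has at most $\min(\gamma,\gamma_{\max})+1$ copies within $M$ starting in a given slice. This gives the first bound.

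Now let $\gamma_{\max}=\infty$. For distinct vertices, $V_s$ descends from $U_r$ exactly when $r\le s$ and $\mathcal G^s$ has a directed walk of positive length from $U$ to $V$. Call a *gap* a maximal interval of $[t-\gamma,t-2]$ that contains no intervention time. There are at most $\tau$ gaps. Within a gap, whether $V_s\in M$ does not depend on $s$.

We first show that some optimal shelter is constant on each gap. Take a shelter $A$ and a gap $\Gamma$. Choose the time $s^*\in\Gamma$ at which the slice of $\partial A$ is cheapest. Let $\varphi$ send $V_s$ to $V_{s^*}$ for $s\in\Gamma$ and fix all other vertices.

The map $\varphi$ preserves the weak order of times, so it sends each edge to an edge or to a single vertex. Also $\varphi^{-1}(M)=M$ and $\varphi^{-1}(I)=I$. Hence $A'=\varphi^{-1}(A)$ is a shelter and $\varphi(\partial A')\subseteq\partial A$. By the choice of $s^*$, we get $c(\partial A')\le c(\partial A)$. Repeat this for each gap.

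Replace each gap by one time point, multiplying its costs by the length of the gap. Shelters of the new instance correspond to shelters that are constant on gaps, with the same boundary cost. The new instance has $O(\tau)$ time points.

It remains to avoid listing all pairs of times in step 2. For each series $V$ and time $s$, create nodes $f(V,s)$ and $g(V,s)$. Replace step 2 by the following infinite arcs, whenever their endpoints exist:
$$f(V,s)\to f(V,s+1),\quad f(V,s)\to a(V_s),\quad g(V,s)\to g(V,s-1),\quad g(V,s)\to b(V_s),$$
and, for each edge $U\to V$ of $\mathcal G^s$,
$$a(U_s)\to f(V,s),\qquad a(V_s)\to g(U,s).$$
Paths through the new nodes reproduce the arcs of step 2. Self-loops also produce connections $a(v)\to a(v)$ and $a(v)\to b(v)$. These do not change the minimum, since placing $b(v)$ on the source side with $a(v)$ costs nothing. There are now $O(\tau m)$ arcs. ∎

**Proof of Proposition 2.** Let $J=I\cup S$, which has the same cone as $I$. Let $A$ be the set of vertices of the cone that have a directed path to $Y_t$ avoiding $J$ *in the true FTCG*.

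In that graph, all parents of $A$ lie in $A\cup J\cup Z$. Thus $Y_t$ is a function of $J$, $Z$ and the noises of $A$. By Lemma 4, no vertex of $A$ is an ancestor of $J$ in that graph, and none is an ancestor of $Z$. So the noises of $A$ are independent of $(J,Z)$.

Both facts remain true under $\mathrm{do}(\mathbf x)$, with the same function, and the law of $Z$ does not change. Hence
$$P(y_t\mid\mathrm{do}(\mathbf x))=\sum_{\mathbf z}P(\mathbf z)\sum_{\mathbf s}P(\mathbf s\mid\mathrm{do}(\mathbf x),\mathbf z)\,P(y_t\mid\mathbf x,\mathbf s,\mathbf z).$$
The inner sum is a weighted average, which gives the bounds. ∎

### B.3 Proof of Theorem 3

Given nonempty sets $E_1,\dots,E_q$ with union $\{1,\dots,p\}$, let $h$ be the least size of a set that meets them all. Approximating $h$ within any constant factor is NP-hard (Raz and Safra, 1997).

Put $R=\sum_k|E_k|$ and $T=(p+1)R$. For each element $e$, create a group $\mathcal P_e$ of $R$ series. For each set $E_k=\{e_1,\dots,e_d\}$, create the following groups.

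- Let $\mathcal B_{k,0}=\{Y\}$, let $\mathcal B_{k,i}$ be one new series for $0<i<d$, and let $\mathcal B_{k,d}$ be $T$ new series. Each new series has the single child $Y$.
- For $1\le i\le d$, let $\mathcal F_{k,i}$ be $T$ new series, called *forks*. Each has parents $\mathcal P_{e_i}$ and children $\mathcal B_{k,i-1}\cup\mathcal B_{k,i}$.

The SCG is acyclic and has polynomial size. Every trace is acyclic, so Lemma 1 also holds with consistency, by Lemmas 2 and 4. Identify each series with its vertex at time $t$. Let $I$ consist of all series except $Y$ and the forks.

*Upper bound.* Take a set $C$ of size $h$ that meets every $E_k$. Withdraw $\mathcal P_e$ for each $e\in C$. For each $k$, choose $i$ with $e_i\in C$ and withdraw $\mathcal B_{k,1},\dots,\mathcal B_{k,i-1}$. This withdraws fewer than $R(h+1)$ interventions and leaves a plan $J$.

Only forks can lie in the hull of $J$ without lying in $J$. A fork in $\mathcal F_{k,j}$ has no descendant in $J$ if $j<i$, has no ancestor in $J$ if $j=i$, and has all its children at time $t$ in $J$ if $j>i$. Thus no vertex is exposed.

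*Lower bound.* Let $J$ be any identifiable plan with $|I\triangle J|<T$. Then $J$ meets each group $\mathcal B_{k,d}$ and omits some fork of each $\mathcal F_{k,i}$. Let $C=\{e:\mathcal P_e\cap J=\emptyset\}$, and suppose that $C$ misses some $E_k$.

If $J$ meets $\mathcal B_{k,i}$, an omitted fork of $\mathcal F_{k,i}$ lies in the hull. It is not exposed, so $\mathcal B_{k,i-1}\subseteq J$. Descending from $i=d$ gives $Y_t\in J$, a contradiction. So $C$ meets every $E_k$, and $|I\triangle J|\ge R|C|\ge Rh$.

Since $R(h+1)\le T$, both optima lie in $[Rh,R(h+1))\subseteq[Rh,2Rh]$. A constant-factor approximation of either would give one of $h$. ∎

## C Proofs of Section 5

Call a witness *consistent* if its trace is acyclic. By Lemmas 2 and 4, a plan is identifiable with consistency if and only if it has no consistent witness.

### C.1 Rerouting a witness

**Lemma 6.** *Let $v\ne Y_{t-1}$ be in the hull of $J$ but not in $J$. Suppose that $v=Y_t$, or that $v$ has a child $w\in\mathrm{Anc}(Y_t)\setminus\mathrm{Anc}(J)$. Then $J$ has a consistent witness.*

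*Proof.* Write $v=U_r$. Take a normal walk $\alpha$ from $v$ to $J$, stopped at its first vertex in $J$. Its trace is a path
$$P:\ U=U^0\to U^1\to\dots\to U^k,\qquad k\ge0.$$
If $v=Y_t$, then $\alpha$ and the walk of length zero form a consistent witness.

Otherwise, let $\delta$ be the lag of $v\to w$. Take a normal walk $\beta$ from $w$ to $Y_t$, and let $Q$ be the path of series that it follows at time $r+\delta$. Every vertex of $\alpha$ is an ancestor of $J$, and no vertex of $\beta$ is. Thus $\alpha$ and the walk $v\to w$ followed by $\beta$ form a witness.

If $\delta=0$, the paths $P$ and $Q$ come from the same time slice, so they are disjoint. The trace of the witness is then a tree. Assume from now on that $\delta\ge1$. We will use the following fact.

> (∗) The union of $P$ with a directed path that avoids $U^1,\dots,U^k$ is acyclic.

Indeed, no edge of the union leaves $\{U^1,\dots,U^k\}$, so a cycle would lie within one of the two paths.

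If $Q$ avoids $U^1,\dots,U^k$, we are done by (∗). Otherwise, let $U^j$ be the last of these series on $Q$. Let $Q'$ and $\beta'$ be the parts of $Q$ and $\beta$ from that point on.

Move the root to $U^{j-1}_r$, which is in the cone and not in $J$. Use the rest of $\alpha$ as the first walk. Use the lagged edge $U^{j-1}_r\to U^j_{r+\delta}$, followed by $\beta'$, as the second. The trace is the union of $U^{j-1}\to\dots\to U^k$ and $Q'$. It is a tree unless $j=1$ and $Q'$ contains $U$.

In that remaining situation the root is still $v$, and there are three cases.

*Case 1: $Q'$ contains an edge $U\to W$.* Start the second walk with the lagged edge $v\to W_{r+\delta}$, and continue along $\beta'$. Then (∗) applies.

*Case 2: $Q'$ ends at $U$ and $\delta\ge2$.* If $U^1_{r+1}\in J$, replace the first walk by the lagged edge $v\to U^1_{r+1}$. The trace is then $Q'$. Otherwise, let $W$ follow $U^1$ on $Q'$, and start the second walk with $v\to U^1_{r+1}\to W_{r+\delta}$. Both edges are lagged, and (∗) applies.

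*Case 3: $Q'$ ends at $U$ and $\delta=1$.* Since $v\ne Y_{t-1}$, we have $U_{r+1}\ne Y_t$. So $\beta'$ continues with a lagged edge, and contains
$$W_{r+1}\to U_{r+1}\to W'_{r'},\qquad r'\ge r+2.$$
Replace $U_{r+1}$ by $U_{r+2}$, merging it with $W'_{r'}$ if the two coincide. The new vertex is not in $J$, because its parent $W_{r+1}$ is not an ancestor of $J$.

The new trace consists of $P$, the path $Q'$ without its last edge, and possibly $U\to W'$. The first two parts form a tree. No edge enters $U$, so the possible extra edge lies on no cycle. ∎

### C.2 Proof of Theorem 4

In this proof, $\mathcal K$ is the strongly connected component of $Y$. We start with an observation.

> (†) Suppose that $Y_{t-1}$ is exposed and $Y_t$ is not. Then $J\cap\mathcal K_t=\emptyset$, every directed walk from $Y_{t-1}$ to $J$ remains in $\mathcal K_{t-1}$, $|\mathcal K|\ge2$, and $\mathcal K_{t-1}$ lies in the hull.

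A vertex of $J$ in $\mathcal K_t$ would put $Y_t$ in the hull and make it exposed. Since $J\subseteq\mathrm{Anc}(Y_t)$, a walk from $Y_{t-1}$ to $J$ lies in $\mathcal K_{t-1}\cup\mathcal K_t$, and hence in $\mathcal K_{t-1}$. Such a walk exists and has positive length. The last two claims follow, as $\mathcal K_{t-1}$ is strongly connected in $\mathcal H$.

**2 ⇒ 1.** If no vertex is exposed, there is no witness. Otherwise $Y$ is a relay, with child $X\in\mathcal K$, and every witness has root $Y_{t-1}$. By (†), its first walk starts with $Y_{t-1}\to X_{t-1}$.

The vertex $X_{t-1}$ is in the hull and is not exposed, so it is not on the second walk. That walk must therefore start with $Y_{t-1}\to X_t$ and continue to $Y_t$ along instantaneous edges. The trace contains the edge $Y\to X$ and a walk from $X$ to $Y$. No witness is consistent.

**1 ⇒ 2.** Suppose that some vertex is exposed and no witness is consistent. Take any directed path from an exposed vertex to $Y_t$ that avoids $J$. Its last vertex in $\mathrm{Anc}(J)$ must be $Y_{t-1}$, since otherwise Lemma 6 would apply to it. We obtain:

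> (‡) Every directed path from an exposed vertex to $Y_t$ that avoids $J$ contains $Y_{t-1}$.

In particular, $Y_{t-1}$ is exposed and $Y_t$ is not, so (†) applies.

*Step 1: $U_{t-1}\in J$ for every $U\in\mathcal K\setminus\{Y\}$.* The vertex $U_{t-1}$ is in the hull. It has a directed path to $Y_t$ whose other vertices all lie in $\mathcal K_t$. If $U_{t-1}\notin J$, this path contradicts (‡).

*Step 2: $Y$ is a relay.* Since $|\mathcal K|\ge2$, the series $Y$ has a child in $\mathcal K\setminus\{Y\}$. Suppose that it has at least two children in $\mathcal K$. Let $W$ be one whose directed distance to $Y$ is least, so that $W=Y$ if $Y$ has a self-loop. Let $X$ be another. Then $X\neq Y$, and a shortest path $Q$ from $W$ to $Y$ avoids $X$.

Take $Y_{t-1}\to X_{t-1}$ as the first walk; it ends in $J$ by Step 1. Take $Y_{t-1}\to W_t$, followed by $Q$ at time $t$, as the second. The trace of this witness is the path $Q$ extended by $Y\to X$. It is acyclic, a contradiction.

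*Step 3: no other vertex is exposed.* Let $X$ be the child of $Y$ in $\mathcal K$, so that $X_{t-1}\in J$. If another vertex is exposed, (‡) gives a parent $U_r$ of $Y_{t-1}$ in $\mathrm{Desc}(J)\setminus J$. We have $U\neq Y$, because a relay has no self-loop.

If $r=t-1$, then $U\ne X$. The walks
$$U_{t-1}\to Y_{t-1}\to X_{t-1},\qquad U_{t-1}\to Y_t$$
form a witness with the acyclic trace $U\to Y\to X$.

If $r\le t-2$, take the walks
$$U_r\to Y_{t-2}\to X_{t-1},\qquad U_r\to Y_{t-1}\to X_t\to\dots\to Y_t,$$
where the second ends with a path in $\mathcal K_t$. Their trace is a path from $X$ to $Y$, possibly together with $U\to Y$. No edge of the trace leaves $Y$, so it is acyclic.

Both cases give a consistent witness, a contradiction. ∎

### C.3 Proof of Corollary 1

The first assertion follows from Lemma 1 and Theorem 4. Now let $Y$ be a relay. A plan is then identifiable with consistency exactly when its set of exposed vertices is contained in $\{Y_{t-1}\}$.

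**Part 1.** Every repair without consistency is a repair with consistency. Conversely, if $\mathrm{Exp}(J)=\{Y_{t-1}\}$, then adding $Y_{t-1}$ to $J$ does not change the hull and leaves no exposed vertex.

**Part 2.** Directed paths from $M$ to $Y_t$ remain in $M$, so $\mathrm{Exp}(I\cup(S\cap M))\subseteq\mathrm{Exp}(I\cup S)$. We may therefore consider only repairs in $M$. If $Y_{t-1}\notin M\setminus I$, they are the same with and without consistency. Otherwise put
$$\Pi=(\mathrm{Pa}(Y_{t-1})\cap M)\setminus I,\qquad I'=I\cup\Pi\cup\{Y_{t-1}\}.$$
The plan $I'$ has the same set $M$. We claim that
$$\rho^{\rm cons}_c(I)=\min\{\rho_c(I),\ c(\Pi)+\rho_c(I')\}.$$

Let $I\subseteq J\subseteq M$ with $\mathrm{Exp}(J)=\{Y_{t-1}\}$. A vertex of $\Pi\setminus J$ would be exposed, so $\Pi\subseteq J$. By Part 1, $J\cup\{Y_{t-1}\}$ is identifiable without consistency, and it contains $I'$. This proves "≥".

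Conversely, let $S'\subseteq M$ repair $I'$ without consistency, and put $J=I\cup\Pi\cup S'$. A directed path in $M$ that avoids $J$ cannot enter $Y_{t-1}$. An exposed vertex of $J$ other than $Y_{t-1}$ would thus be exposed for $I'\cup S'$, which is impossible. This proves "≤".

**Part 3.** Suppose that $J\cup\{Y_{t-1}\}$ has no exposed vertex, and let $v\ne Y_{t-1}$ be exposed for $J$. When $\gamma_{\max}=\infty$, every parent of $Y_{t-1}$ is a parent of $Y_t$. The path from $v$ to $Y_t$ can therefore be chosen to avoid $Y_{t-1}$ too, a contradiction.

Together with Part 1, this shows that $J$ is identifiable with consistency if and only if $J$ or $J\cup\{Y_{t-1}\}$ is identifiable without it. The assertion follows. ∎

### C.4 Proof of Theorem 5

The hull of $I$ is $\mathcal K_{t-\gamma}$. If $Y\in\mathcal K$ and $\gamma=0$, then $Y_t$ is exposed for every plan containing $I$, so there is no repair. Otherwise $\mathcal K_{t-\gamma}$ is a plan equal to its own hull, which gives $\rho(I)\le|\mathcal K|-1$. This settles the case $|\mathcal K|=1$.

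Assume $|\mathcal K|\ge2$. Then $M$ consists of the vertices $V_s$ with $V\in\mathcal S$ and $t-\gamma\le s\le t$, except that the $Y_s$ with $s<t$ are absent if $Y$ lies on no cycle or self-loop.

*Second upper bound.* Let $Y\notin\mathcal K$, so that admissible sets exist. For admissible $\Lambda$, the set $\{V_s\in M:V\in\Lambda\}$ is a shelter whose boundary has size
$$\gamma|\mathrm{Bd}(\Lambda)|+|\mathrm{Bd}(\Lambda)\setminus\{X\}|.$$
We have $\kappa_0\in\{\kappa-1,\kappa\}$. A minimizer for $\kappa_0$ in the first case, or for $\kappa$ in the second, attains both minima. Hence $\rho(I)\le\gamma\kappa+\kappa_0$.

*Lower bound.* Let $A$ be a shelter. Suppose first that it contains a vertex of a series in $\mathcal K$. Then it contains $\mathcal K_t$. It is disjoint from $\mathcal K_{t-\gamma}$, whose vertices are ancestors of $I$. Each of these vertices has a child in $\mathcal K_t$, so $\partial A\supseteq\mathcal K_{t-\gamma}\setminus I$.

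Otherwise $Y\notin\mathcal K$. For $t-\gamma\le s\le t$, define
$$\Lambda(s)=\{V:V_s\in A\}\cup\{Y\},$$
unless $Y_s\in M\setminus A$. In that case $A$ has no vertex at time $s$, since any such vertex is an ancestor of $Y_s$, and we put $\Lambda(s)=\Lambda(t)$.

Each $\Lambda(s)$ is admissible, because $A$ contains its children in $M$, and because $Y$ has no child in $\mathcal S$ when $Y_s\notin M$. If $V\in\mathrm{Bd}(\Lambda(s))$, then $V_s\in M\setminus A$ has a child in $A$ at time $s$ or $t$. So $V_s\in\partial A\cup I$. Summing over $s$ gives $|\partial A|\ge\gamma\kappa+\kappa_0$. By Theorem 1, this proves the formulas for $\rho(I)$.

By Corollary 1, consistency either changes nothing or, if $Y$ is a relay, makes $Y_{t-1}$ free. The lower bounds above count $Y_{t-1}$ only when $\gamma=1$ and $Y\in\mathcal K\setminus\{X\}$. In that case, making it free lowers both the bound and the cost of the repair $\mathcal K_{t-1}\setminus I$ by one. ∎
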